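# Universal Convergence of Pseudo-Bayes Factors for Stationary Ergodic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite alphabet, a Bayesian mixture of Markov chains of all orders is universal: its Bayes factor against any stationary ergodic truth is subexponential. We ask whether any Bayesian model is universal for the pseudo-Bayes factor, in which each observation is predicted from all the others. We prove that a mixture of processes with independent blocks is almost surely universal for both factors, with no mixing or positivity assumption. The customary universal models are not. For a generic ergodic process, the usual mixtures of Markov chains and of context trees have Bayes factors against pure noise that grow exponentially, while the corresponding pseudo-Bayes factors decay superexponentially along a subsequence. For chains of fixed order we find the exact threshold. Kullback–Leibler rates $o(1/k)$ at order $k$ force the pseudo-Bayes rates to zero, and no weaker monotone bound does so.

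## 1. Introduction

Let $\mathcal M_1$ and $\mathcal M_2$ be Bayesian models for data $Y_n=(y_1,\ldots,y_n)$, with marginal laws $m_1$ and $m_2$. Write $Y_{n,-i}$ for the data without $y_i$. The Bayes factor (BF) and the pseudo-Bayes factor (PBF) of Geisser and Eddy (1979) are

$$
BF^{(n)}(\mathcal M_1,\mathcal M_2)=\frac{m_1(Y_n)}{m_2(Y_n)},\qquad
PBF^{(n)}(\mathcal M_1,\mathcal M_2)=\prod_{i=1}^n\frac{m_1(y_i\mid Y_{n,-i})}{m_2(y_i\mid Y_{n,-i})}. \tag{1.1}
$$

Under the conditions of Shalizi (2009), Chatterjee, Maitra and Bhattacharya (2017) identify the almost sure limit of $n^{-1}\log BF^{(n)}$ as a difference of Kullback–Leibler (KL) divergence rates. Chatterjee and Bhattacharya (2020) give the same limit for PBF, allowing dependence and misspecification. Their working formula, in their (1.2) and (2.4), deletes the $i$-th factor of the likelihood but retains $y_i$ as a predictor in later factors. This gives the conditional probability in (1.1) when the observations are independent given the parameter, but not in general. We use the conditional probability itself, as do Gelfand and Dey (1994) and Bürkner, Gabry and Vehtari (2021).

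Shalizi's main example is a prior on Markov chains of all orders. For such priors, $n^{-1}\log BF^{(n)}$ against the truth tends to zero for *every* stationary ergodic truth (Ryabko, 1988). The same holds for context-tree weighting of unbounded depth (Willems, 1998). The proposed agreement between BF and PBF therefore raises a question. **Is there one Bayesian model whose PBF against every stationary ergodic truth is subexponential, and do these standard models qualify?**

The closest earlier work is in information theory. Verdú and Weissman (2008) introduced the erasure entropy rate, which is the limiting expected leave-one-out loss of the true law. Yu and Verdú (2006) and Berghout (2020) study two-sided prediction and its relation to one-sided models. Yu and Verdú (2009) estimate the erasure entropy rate consistently by applying context-tree weighting to two-sided contexts. That construction does not produce a joint law of the data, so it defines no PBF. In statistics, Cooper et al. (2023) show that pointwise cross-validation can select poorly among Gaussian autoregressions in finite samples. We know of no earlier treatment of the question above.

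In this article we construct a universal model (Theorem 2) and show that the standard models fail (Theorem 7). The two theorems can be applied with the same prior on the block length and on the Markov order. We also determine when Markov chains of large fixed order succeed (Theorems 4 and 5).

Sections 2 and 3 contain the setup and the standard facts that we use. Section 4 treats the true model and Section 5 the universal one. Sections 6 and 7 concern Markov models of fixed and of unknown order, and Section 8 concludes. Two technical proofs are placed in the Appendix.

## 2. Preliminaries and general setup

### 2.1 The true process

Let $A=\{0,\ldots,d-1\}$ with $d\ge2$. The true model $\mathcal M_0$ is a stationary ergodic law $P$ of $(y_i)_{i\in\mathbb Z}$ on $A^{\mathbb Z}$. Expectations and almost sure statements refer to $P$. We write $y_a^b=(y_a,\ldots,y_b)$ and

$$
H_k=H(y_0\mid y_{-k}^{-1})\downarrow H,\qquad H_k^-=H(y_0\mid y_j:0<|j|\le k)\downarrow H^-.
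$$

Here $H$ is the entropy rate and $H^-$ is the erasure entropy rate. Put

$$
\phi_i^{(s)}=-\log P(y_i\mid y_j:0<|j-i|<2^s),\qquad \phi_i=-\log P(y_i\mid y_j:j\ne i),
$$

so that $\mathbb E\phi_0=H^-$.

### 2.2 The cross-validation loss

Let $Y_n^{i,a}$ be $Y_n$ with $y_i$ replaced by $a$. For a nonnegative function $m$ on $A^n$ with $m(Y_n)>0$, define

$$
R_i(m)=\sum_{a\in A}\frac{m(Y_n^{i,a})}{m(Y_n)}\ge1,\qquad L_n(m)=\sum_{i=1}^n\log R_i(m).
$$

Then $\log PBF^{(n)}(\mathcal M_1,\mathcal M_2)=L_n(m_2)-L_n(m_1)$. Suppose that $m=\sum_cw_cm_c$ with positive $m_c$, and let $\pi_c=w_cm_c(Y_n)/m(Y_n)$ be the posterior weights. Then

$$
R_i(m)=\sum_c\pi_cR_i(m_c),\qquad \log R_i(m)\ge\sum_c\pi_c\log R_i(m_c). \tag{2.1}
$$

## 3. A brief overview of the standard facts

Besides the ergodic and martingale convergence theorems, we use the following. For (F1) and (F2) see Algoet and Cover (1988). Fact (F3) is the usual Stirling estimate, as in Krichevsky and Trofimov (1981). For (F4) see Shields (1996) and Parthasarathy (1961).

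**(F1)** Almost surely, $-n^{-1}\log P(Y_n)\to H$.

**(F2)** If $Z_n\ge0$ and $\mathbb EZ_n\le1$, then almost surely $Z_n\le n^2$ eventually. In particular, this applies to $m(Y_n)/P(Y_n)$ for probability laws $m$ on $A^n$.

**(F3)** For $N$ observations from $r$ categories, the marginal likelihood under a Dirichlet$(\alpha,\ldots,\alpha)$ prior lies between $(N+1)^{-C}$ and $1$ times the maximum likelihood, where $C=C(r,\alpha)$. Hence, if at most $N$ observations are divided among at most $D$ groups with independent priors, the total logarithmic deficit is at most $CD\log(1+N/D)$. If category $a$ has count $N_a$, the posterior mean of $-\log\theta(a)$ is $\Psi(N+r\alpha)-\Psi(N_a+\alpha)$, where $\Psi$ is the digamma function.

**(F4)** For each $k$, $P$ is the average of the $k$ shifts of a law that is ergodic under the shift by $k$. Each of these has entropy $H$ per letter. The ergodic laws form a dense $G_\delta$ in the space of stationary laws, which is compact and metrizable in the weak topology.

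## 4. Convergence of the cross-validation loss of the true model

The denominator of the PBF requires a pathwise form of the limit of Verdú and Weissman. Since the conditioning window varies at both ends, we include a proof.

**Theorem 1.** *Almost surely, $n^{-1}\sum_{i=1}^n|\log R_i(P)-\phi_i|\to0$. In particular, $L_n(P)/n\to H^-$.*

*Proof.* The numbers $u_s=\mathbb E\exp(\phi_0^{(s)}/2)$ are nonincreasing and lie in $[1,\sqrt d]$, by Lemma 9 of Appendix A. For $0\le s\le j$ and $2^s\le i<2^{j+1}$, let

$$
G_{ijs}=\max_{i+2^s-1\le n<2^{j+1}}\left|-\log P(y_i\mid Y_{n,-i})-\phi_i^{(s)}\right|,
$$

an empty maximum being zero. For fixed $i$ the conditioning fields increase with $n$, and lie between those defining $\phi_i^{(s)}$ and $\phi_i^{(j+1)}$. Lemma 9 gives $\mathbb E(G_{ijs}-\lambda)_+\le32(u_s-u_{j+1})/\lambda$.

Fix $\epsilon>0$ and set $V_j=2^{-j}\sum_{s,i}(G_{ijs}-\epsilon2^{(j-s)/2})_+$. Writing $t=j-s$ and telescoping,

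$$
\sum_j\mathbb EV_j\le\frac{64}{\epsilon}\sum_{t\ge0}2^{-t/2}\sum_{s\ge0}(u_s-u_{s+t+1})\le\frac{64\sqrt d}{\epsilon}\sum_{t\ge0}(t+1)2^{-t/2}<\infty.
$$

Thus $V_j\to0$ almost surely.

For $2^j\le n<2^{j+1}$, define $s(i)$ by $2^{s(i)}\le\min(i,n+1-i)<2^{s(i)+1}$. At most $2^{s+1}$ sites have $s(i)=s$, so

$$
\frac1n\sum_{i=1}^n\left|\log R_i(P)-\phi_i^{(s(i))}\right|\le V_j+2\epsilon\sum_{t\ge0}2^{-t/2}\le V_j+7\epsilon. \tag{4.1}
$$

Next, $\phi_0^{(s)}\to\phi_0$ almost surely, and the supermartingale in Lemma 9 gives $P(\sup_s\phi_0^{(s)}>\lambda)\le de^{-\lambda}$. Therefore $\delta_r=\mathbb E\sup_{s\ge r}|\phi_0^{(s)}-\phi_0|\to0$. The sites with $s(i)<r$ lie within $2^r$ of an endpoint and contribute $o(n)$. The ergodic theorem gives $\limsup n^{-1}\sum_i|\phi_i^{(s(i))}-\phi_i|\le\delta_r$ for every $r$. Together with (4.1), this proves the result. ∎

## 5. Convergence of PBF for mixtures of independent blocks

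Fix positive probabilities $w_k$ on $k\in\{1,2,4,8,\ldots\}$ with $k^{-1}\log w_k\to-\infty$, for example $w_k\propto1/k!$. The model $\mathcal M_*$ draws $k$ from $w$, a law $\mu$ uniformly from the simplex over $A^k$, and a phase $\tau$ uniformly from $\{0,\ldots,k-1\}$. The blocks $y_{\tau+bk+1}^{\tau+(b+1)k}$, $b\in\mathbb Z$, are then independent with law $\mu$. Such concatenated-block processes are a standard device of ergodic theory (Shields, 1996).

**Theorem 2.** *Let $m$ be the marginal law of $\mathcal M_*$. For every stationary ergodic $P$, almost surely,*

$$
\frac1n\log BF^{(n)}(\mathcal M_*,\mathcal M_0)\to0\quad\text{and}\quad\frac1n\log PBF^{(n)}(\mathcal M_*,\mathcal M_0)\to0.
$$

*More strongly, almost surely,*

$$
\frac1n\sum_{i=1}^n\left|\log\frac{m(y_i\mid Y_{n,-i})}{P(y_i\mid Y_{n,-i})}\right|\to0. \tag{5.1}
$$

*Proof.* A *component* $c$ consists of $k$, $\tau$ and a completion of the partially observed blocks at the two ends. Its completed string has $B\le\min(n,n/k+2)$ blocks, of which $D$ are distinct. Let $N(u)$ count the blocks equal to $u$, and let $N_t(u)$ count those agreeing with $u$ off coordinate $t$. Then $m=\sum_c(w_k/k)m_c$, where

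$$
m_c(Y_n)=\frac{\prod_uN(u)!}{d^k(d^k+1)\cdots(d^k+B-1)}.
$$

If site $i$ is coordinate $t$ of a block equal to $u$, it follows that

$$
R_i(m_c)=\frac{N_t(u)+d-1}{N(u)}\le n+d. \tag{5.2}
$$

Let $m_{k,\tau}$ be the sum of $m_c$ over completions, and let $I_n=\{i:\log^2n<i<n-\log^2n\}$. All limits below are almost sure.

**Step 1: the Bayes factor.** Fix $k$ and $\tau$. By (F4), the data follow a law $P'$ that is ergodic under the shift by $k$. If $\mu'$ is its block law at phase $\tau$, then (F3) gives

$$
-n^{-1}\log m_{k,\tau}(Y_n)\to H(\mu')/k\ge H. \tag{5.3}
$$

Equality holds only if the blocks are independent under $P'$. The average of $\mu'$ over phases is the law of $y_1^k$ under $P$. By concavity, some phase has $H(\mu')\le H(y_1^k)$. Letting $k\to\infty$ and using (F1) and (F2), we obtain $m(Y_n)=e^{-nH+o(n)}=P(Y_n)e^{o(n)}$.

**Step 2: the posterior uses few distinct blocks.** Fix $\epsilon\in(0,1)$. Call $c$ *good* if $k\le\log^2n$ and $kD\le\epsilon n$. We claim that the other components eventually have total posterior weight at most $n^{-2}$.

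Suppose first that $H=\log d$. Then $P$ is uniform, and the term $k=1$ gives $m(Y_n)\ge n^{-C}P(Y_n)$. The prior mass of $k>\frac12\log_dn$ is smaller than every power of $1/n$. By (F2), so is its posterior mass. The remaining components are good, since $D\le d^k$.

Now let $H<\log d$. Uniformly for $k>\log^2n$, we have $m_{k,\tau}(Y_n)\le B!\,d^{-n}=d^{-n}e^{o(n)}$. These $k$ therefore have exponentially small posterior weight.

For smaller $k$, choose a positive transition kernel $g$ of finite order $r$ such that $f_j=\log\{d\,g(y_j\mid y_{j-r}^{j-1})\}$ has mean $\delta>0$. Choose a moving average $\bar f_j$ of the $f_j$, of fixed length, with $\mathbb E|\bar f_0-\delta|<\epsilon\delta/4$. Let $Q_k$ be the law on $A^k$ that draws the first $\min(r,k)$ letters uniformly and then uses $g$. For a block $u$ inside $[1,n]$,

$$
\log\{d^kQ_k(u)\}=\sum_{j\text{ in the block}}\bar f_j+O(1),
$$

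uniformly in $k$ and $u$.

Define $\tilde m_c$ by predicting each successive block with the average of $Q_k$ and the predictive law of $m_c$. Then $\tilde m=\sum_c(w_k/k)\tilde m_c$ is a probability law. Each block contributes a factor at least $1/2$ to $\tilde m_c/m_c$. A first occurrence of $u$ contributes at least $d^kQ_k(u)/2$. At least $D-2$ first occurrences lie inside $[1,n]$. Hence, eventually and for all $c$,

$$
\log(\tilde m_c/m_c)\ge\delta k(D-2)-\epsilon\delta n/4-C_\epsilon B.
$$

For a large constant $k_0$, this eventually exceeds $\epsilon\delta n/2$ whenever $k_0\le k\le\log^2n$ and $kD>\epsilon n$. But $\sum_c\pi_c\tilde m_c/m_c=\tilde m/m\le e^{o(n)}$, by (F2) and Step 1. So these components also have exponentially small weight. Components with $k<k_0$ are eventually good, which proves the claim.

**Step 3: a linear upper bound.** Fix $s$, and put $\ell=2^s-1$ and $q_i=\exp(-\phi_i^{(s)})$. Extend this conditional probability to a kernel defined on all neighbourhoods. We show that

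$$
\limsup_n\frac1n\sum_{i\in I_n}R_i(m)q_i\le1. \tag{5.4}
$$

By (2.1), the sum is a posterior average over components. By (5.2) and Step 2, only good components matter.

Consider the sites of $I_n$ at coordinate $t$ of their blocks. If $\ell<t\le k-\ell$, then $q_i$ is a kernel $q(u_t\mid u_{-t})$ within the block. The contribution of these sites is at most

$$
\sum_{u:N(u)>0}(N_t(u)+d-1)\,q(u_t\mid u_{-t})\le B+dD.
$$

For any other $t$, the bound $q_i\le1$ gives $dB+dD$. Thus, for good components with $k\ge\ell/\epsilon$,

$$
\sum_{i\in I_n}R_i(m_c)q_i\le kB+2\ell dB+dkD\le n(1+3d\epsilon+o(1)).
$$

Finitely many pairs $(k,\tau)$ remain. If (5.3) is strict, the pair has exponentially small posterior weight. Otherwise the blocks are independent under $P'$. Then (5.2) gives $R_i(m_c)P'(y_i\mid y_j:j\ne i)\to1$, uniformly over $i\in I_n$ and over completions. The ratio $q_i/P'(y_i\mid y_j:j\ne i)$ has $P'$-mean at most one, so the ergodic theorem bounds the limiting average by one. Letting $\epsilon\downarrow0$ proves (5.4).

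**Step 4: a lower bound.** Put

$$
\psi_i^{(k)}=-\log P\big(y_i\mid y_j:j\notin\{i,i+k,i+2k,\ldots\}\big).
$$

Fix $k\le\log^2n$, $\tau$ and $t$, and let $I$ consist of the sites of $I_n$ at coordinate $t$. By the chain rule, $\exp(-\sum_{i\in I}\psi_i^{(k)})$ is the true conditional probability of $(y_i)_{i\in I}$ given all letters outside $\{\min I,\min I+k,\ldots\}$.

Let $U$ be the marginal likelihood of $(y_i)_{i\in I}$ when these letters are grouped according to the rest of their block, with independent uniform priors for the groups. This is another conditional probability given the same letters. Hence $U\exp(\sum_{i\in I}\psi_i^{(k)})$ has mean at most one. There are at most $\log^6n$ triples $(k,\tau,t)$. Applying (F2) to the average of these variables shows that all are eventually at most $n^3$.

By (5.2), $1/R_i(m_c)\le N(u)/N_t(u)$, and the right side is a kernel in $u_t$. So (F3) gives $\prod_{i\in I}R_i(m_c)^{-1}\le U\exp\{CD\log(1+B/D)\}$, with $C$ depending only on $d$. Summing over $t$, for every good $c$,

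$$
\sum_{i\in I_n}\log R_i(m_c)\ge\sum_{i\in I_n}\psi_i^{(k)}-3\log^3n-Cn\epsilon\log(1+2/\epsilon).
$$

For each $k$, $\mathbb E\psi_0^{(k)}\ge H^-$. Along powers of two the conditioning fields increase, so $\psi_0^{(k)}\to\phi_0$ and $\mathbb E\inf_{k\ge k_1}\psi_0^{(k)}\uparrow H^-$ as $k_1\to\infty$. Apply the ergodic theorem to this infimum and to each $k<k_1$. This gives $\liminf_n\inf_kn^{-1}\sum_{i\in I_n}\psi_i^{(k)}\ge H^-$. Now (2.1), Step 2 and $\epsilon\downarrow0$ yield

$$
\liminf_n\frac1n\sum_{i\in I_n}\log R_i(m)\ge H^-. \tag{5.5}
$$

**Step 5: conclusion.** With $z_i=R_i(m)q_i$, (5.4) and (5.5) imply

$$
\limsup_n\frac1n\sum_{i\in I_n}(z_i-1-\log z_i)\le H_\ell^--H^-.
$$

For every $\eta>0$ there is $C_\eta$ with $|\log z|\le\eta+C_\eta(z-1-\log z)$ for all $z>0$. Also $\mathbb E|\phi_0^{(s)}-\phi_0|\to0$. Letting $s\to\infty$ and then $\eta\downarrow0$ gives $n^{-1}\sum_{i\in I_n}|\log R_i(m)-\phi_i|\to0$. The sites outside $I_n$ contribute $o(n)$, by (5.2) and the ergodic theorem. Theorem 1 now gives (5.1), and with it the limit of the PBF. ∎

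**Remark 3.** The decay condition on $w_k$ was used only when $P$ is uniform. For every other $P$, any positive weights on the powers of two suffice.

## 6. Convergence results for PBF in Markov models: fixed order

For $k\ge1$, let $\mathcal M_k$ draw $y_1^k$ uniformly and continue with a transition matrix $\theta$ of order $k$. The prior on $\theta$ is any prior of full support.

Let $P_k$ be the stationary chain of order $k$ with the same $(k+1)$-block law as $P$, and define

$$
h_k=H_k-H,\qquad e_k=-\mathbb E\log P_k(y_0\mid y_j:0<|j|\le k)-H^-.
$$

Thus $h_k$ is the minimal KL-divergence rate, and $h_k\to0$ for every $P$. The number $e_k$ is the expected KL divergence between the two-sided conditional laws of $y_0$ under $P$ and $P_k$.

### 6.1 The limit and its comparison with the KL rate

**Theorem 4.** *Almost surely,*

$$
\frac1n\log BF^{(n)}(\mathcal M_k,\mathcal M_0)\to-h_k,\qquad\frac1n\log PBF^{(n)}(\mathcal M_k,\mathcal M_0)\to-e_k.
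$$

*Moreover, $0\le e_k\le kh_k+H_k^--H^-$. In particular, $h_k=o(1/k)$ implies $e_k\to0$.*

*Proof.* Let $W_i(\theta,Y_n)$ be the product of the transition factors at times $i,\ldots,i+k$, as far as they are present. Let $\rho_{ni}$ be the posterior formed from all other factors. Then

$$
R_i(m)=\frac{\sum_a\int W_i(\theta,Y_n^{i,a})\,d\rho_{ni}}{\int W_i(\theta,Y_n)\,d\rho_{ni}}.
$$

Put $\Lambda(\theta)=-\mathbb E\log\theta(y_0\mid y_{-k}^{-1})$. Blocks of probability zero never occur, and the frequencies of the others converge. So the log-likelihood, with or without $W_i$, is $-n(1+o(1))\Lambda(\theta)+O(1)$, uniformly in $\theta$ and $i$.

The function $\Lambda$ is continuous from a compact set into $[0,\infty]$. Its minimum $H_k$ is attained on the set $\Theta^*$ of matrices that agree with $P_k$ at contexts of positive probability. Full support and (F1) give the limit of the BF. Full support also shows that $\rho_{ni}$ concentrates near $\Theta^*$, uniformly in $i$.

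Consequently the denominators above stay bounded away from zero, and the $2k$ end sites are negligible. For $k<i\le n-k$ and $\theta\in\Theta^*$, we have $W_i(\theta,Y_n^{i,a})=P_k(a,y_{i+1}^{i+k}\mid y_{i-k}^{i-1})$. Indeed, a null context can only be reached after a factor that vanishes. The ergodic theorem gives $L_n(m)/n\to e_k+H^-$, and Theorem 1 gives the limit of the PBF.

Finally, the chain rule for KL divergence gives

$$
e_k+H^--H_k^-\le\mathbb E\log\frac{P(y_{-k}^k)}{P_k(y_{-k}^k)}=\sum_{j=k+1}^{2k}(H_k-H_j)\le kh_k.\qquad∎
$$

### 6.2 Illustration: the threshold is exact

Parity constraints are a familiar way of separating two-sided from one-sided prediction; compare the bilaterally deterministic processes of Ornstein and Weiss (1975). Here a biased parity makes the fitted chain count one piece of evidence $k+1$ times.

**Theorem 5.** *Let $d\ge3$, and let $(\epsilon_k)$ be positive and nonincreasing, with $c=\limsup k\epsilon_k\in(0,\infty]$. There is an aperiodic stationary regenerative process with $h_k\le\epsilon_k$ for all $k\ge1$ and $\limsup e_k\ge c/512$.*

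*Proof.* Choose $\ell_j=3k_j+4$ with $\ell_j\epsilon_{\ell_j}\to c$, and put $p_j=\min(\epsilon_{\ell_j}/4,\,j/\ell_j)$. Let $k_j$ grow so fast that $k_{j+1}\ge\ell_j$ and $p_{j+1}\le p_j/4$.

A word of type $j$ is $uuu2$, where $u\in\{0,1\}^{k_j+1}$ has even parity with probability $3/4$ and is uniform given its parity. Concatenate independent words, choosing type $j$ with probability proportional to $p_j/\ell_j$, and the single letter $2$ with probability proportional to $1-\sum_jp_j$. In the stationary version, type $j$ occupies a fraction $p_j$ of the sites.

The process regenerates at each $2$. Hence

$$
h_k\le P(y_{-k}^{-1}\text{ contains no }2)\log3\le\sum_{j:\ell_j>k}p_j\log3\le\epsilon_k.
$$

Take $k=k_j$. All binary $k$-blocks have equal probability. A binary $(k+1)$-block has probability $2^{-k}(3a/4+b/2)$ if even, and $2^{-k}(a/4+b/2)$ if odd. Here $a=p_j(2k+3)/\ell_j$ comes from type $j$, and $b\le\sum_{j'>j}p_{j'}\le a$ comes from longer words. The ratio of even to odd is thus at least $5/3$.

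With probability $p_j(k+1)/(4\ell_j)$, site $0$ lies in the middle copy of an odd word of type $j$. The other letters then determine $y_0$: flipping it destroys the repetition, and a $2$ creates a word of forbidden length. Flipping it also turns all $k+1$ blocks through $0$ from odd to even. So $P_k$ gives the true letter conditional probability at most $(3/5)^{k+1}$. Since KL divergences are nonnegative,

$$
e_{k_j}\ge\frac{p_j(k_j+1)^2}{4\ell_j}\log\frac53\ge\frac{p_j\ell_j}{128}\to\frac c{512}.\qquad∎
$$

**Remark 6.** Take $c=\infty$. For all large $j$, BF prefers $\mathcal M_{k_j}$ to $\mathcal M_1$ at an exponential rate, while PBF prefers $\mathcal M_1$ at an exponential rate that is unbounded in $j$.

## 7. Convergence results for PBF in Markov models: unknown order

A *context tree* is a finite set $S$ of words such that each left-infinite sequence has exactly one suffix in $S$. The *context* $s_j$ of position $j$ is the suffix of $y_1^{j-1}$ in $S$, or all of $y_1^{j-1}$ if there is none. Give every finite word $s$ an independent Dirichlet$(\alpha,\ldots,\alpha)$ vector $\theta_s$, with $\alpha>0$ fixed. Let $m_S$ be the integral of $\prod_j\theta_{s_j}(y_j)$, and let $\mathcal M$ have marginal $m=\sum_Sw_Sm_S$.

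Write $\operatorname{suf}(\mathcal C)$ for the set of suffixes of words in $\mathcal C$. We assume the following about the prior probabilities $w_S$.

**(T)** There are $C<\infty$ and $b_k=e^{o(k)}$ such that, for infinitely many $k$, every $\mathcal C\subseteq A^k$ is contained in a tree $S$ with $-\log w_S\le C|\operatorname{suf}(\mathcal C)|+b_k$.

Taking $S=A^k$, this covers mixtures of Markov chains with geometric, polynomial or Poisson priors on the order. It also covers the branching priors of Willems (1998) and Kontoyiannis et al. (2022), taken without a depth bound. There each node is a leaf with a fixed probability in $[1-1/d,1)$, and the smallest tree containing $\mathcal C$ has at most $d|\operatorname{suf}(\mathcal C)|+1$ nodes.

Let $\mathcal M_u$ be the model of independent uniform letters.

**Theorem 7.** *Assume (T). For every stationary ergodic $P$, $n^{-1}\log BF^{(n)}(\mathcal M,\mathcal M_0)\to0$ almost surely. For a residual set of ergodic $P$, however, almost surely*

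$$
\liminf_n\frac1n\log PBF^{(n)}(\mathcal M,\mathcal M_0)=\liminf_n\frac1n\log PBF^{(n)}(\mathcal M,\mathcal M_u)=-\infty,
$$

*although $n^{-1}\log BF^{(n)}(\mathcal M,\mathcal M_u)\to\log d-H>0$.*

*Proof.* See Appendix B. ∎

**Remark 8.** The weights $w_k\propto1/k!$ on powers of two, with uniform Dirichlet priors, satisfy the hypotheses of both Theorem 2 and Theorem 7. They give a universal PBF when $k$ is a block length, and fail when $k$ is a Markov order.

## 8. Summary and future direction

For dependent data, the KL-divergence rate does not determine the rate of the pseudo-Bayes factor (1.1). The standard universal models can be optimal for BF and arbitrarily poor for PBF. Nevertheless, one explicit model matches every stationary ergodic truth under both criteria.

We have not treated real-valued observations or covariates. Theorem 7 does not cover priors on the order with doubly exponential decay. It also remains open whether $h_k=o(1/k)$ suffices for Markov mixtures when the posterior chooses the order.

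## Appendix

### A. A maximal inequality

**Lemma 9.** *Let $y$ take values in $A$, let $\mathcal F_0\subseteq\cdots\subseteq\mathcal F_N$, and put $X_t=1/P(y\mid\mathcal F_t)$. Then $X_t$ is a supermartingale for $\mathcal F_t\vee\sigma(y)$, with $\mathbb EX_t\le d$. With $\Delta=\mathbb E\sqrt{X_0}-\mathbb E\sqrt{X_N}$ and $\lambda>0$,*

$$
\mathbb E\Big(\max_t|\log(X_t/X_0)|-\lambda\Big)_+\le32\Delta/\lambda.
$$

*Proof.* Write $p_t(a)=P(y=a\mid\mathcal F_t)$. For $F\in\mathcal F_t$,

$$
\mathbb E[X_{t+1};F,y=a]=P(F,p_{t+1}(a)>0)\le P(F,p_t(a)>0)=\mathbb E[X_t;F,y=a].
$$

This proves the first assertions, and $\sqrt{X_t}$ is then a supermartingale too. For a stopping time $\nu\le N$, optional stopping gives

$$
\mathbb E\frac{(\sqrt{X_\nu}-\sqrt{X_0})^2}{\sqrt{X_0}}\le2\mathbb E\sqrt{X_0}-2\mathbb E\sqrt{X_\nu}\le2\Delta.
$$

For $a,b\ge1$ we have $|\log(a/b)|\le4|a^{1/4}-b^{1/4}|\le4|\sqrt a-\sqrt b|/b^{1/4}$. Hence $\mathbb E\log^2(X_\nu/X_0)\le32\Delta$. Stopping at the first exceedance of $v$ shows that the maximum exceeds $v$ with probability at most $32\Delta/v^2$. Integrate over $v>\lambda$. ∎

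### B. Proof of Theorem 7

By (T), the tree $A^k$ has positive weight for infinitely many $k$. The assertions about BF follow from Theorem 4, (F1) and (F2), after removing the uniform law from the residual set. For the rest, it suffices to prove the following.

*Claim.* Given an ergodic law $P^*$ and $\Gamma>0$, there is a cyclic word $\Omega$, of some length $n$, whose periodic law is arbitrarily close to $P^*$ and whose rotations all satisfy $L_n(m)>\Gamma n$.

Indeed, the stationary laws with $P(L_n(m)>\Gamma n)>1-1/\Gamma$ for some $n$ then form an open dense set. Intersect these sets over integers $\Gamma$ with the set of ergodic laws. On the intersection, $\limsup L_n(m)/n=\infty$ almost surely. The losses of $\mathcal M_0$ and $\mathcal M_u$ are $O(n)$, by Theorem 1.

#### B.1 Construction

We choose a large integer $p$, set $T=p^3$, choose a large multiple $M$ of $T$, and finally let $K\to\infty$. The symbols $O$ and $o$ refer to this last limit, uniformly over trees.

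Form a directed multigraph on the *tags* $\mathbb Z_T$. Its edges $(t,v,t')$ go from $t$ to $t'$ and have labels $v\in\{0,1\}^M$. Include all triples with $v$ of even parity. For $v$ of odd parity, include those with $t-t'\equiv\sum_llv_l\pmod T$. There are $J=2^{M-1}T(T+1)$ edges, of which $J/(T+1)$ are odd. We record two properties.

- An odd edge is determined by $(v,t')$.
- An even edge is obtained from at most $2M/T$ odd edges by flipping one bit.

The graph is connected and balanced, so it has an Euler circuit $t_0,v_1,t_1,\ldots,v_J,t_J$. For each $x\in\{0,1\}^K$, form the *run*

$$
*\;t_0\,x\;v_1t_1\,x\;v_2t_2\,x\;\cdots\;v_Jt_J\,x.
$$

We use different symbols for the bits of $x$ and of $v$, so there are $T+5$ symbols. Each edge $(t,v,t')$ gives a *passage* $t\,x\,v\,t'\,x$, whose *tail* is $v\,t'\,x$. Distinct passages have disjoint tails.

Encode each symbol by a word $\omega\,1\,0^h\,1\,\iota\,1$ in $A^p$, where $h=\lfloor\sqrt p\rfloor$. The binary identifier $\iota$ has length $\lceil\log_2(T+5)\rceil<h$. The identifiers of the two $x$-bits differ in a single *variable letter*, and likewise for the $v$-bits. The common part $\omega$ is an initial segment of a typical sequence for $P^*$, with every $h$-th letter replaced by $1$. The string $0^h$ occurs only at the indicated place, so every occurrence of a codeword is correctly aligned.

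Let $\Omega$ be the cyclic concatenation of all encoded runs. Its length is

$$
n=p2^K\{J(K+M+1)+K+2\}.
$$

Its periodic law tends to $P^*$ as $p\to\infty$, uniformly in $M$ and $K$. From now on, symbols stand for their codewords. In $\Omega$, each $x$ occurs $J+1$ times, and each word $t\,x\,v\,t'$ occurs at most once. Fix any rotation $Y$ of $\Omega$. It cuts at most one run.

#### B.2 A lower bound for the cross-validation loss

Fix a tree $S$. The definition of contexts gives the following, for positions in the same string or in different strings.

**(∗)** If two positions are preceded by the same word $z$, then either they have the same context, or each context contains $z$ and the letter before it, if there is one.

Call the posterior mean of $-\log\theta_s(a)$ the *cost* of $a$ in context $s$. Let $\lambda_j>0$ be the cost of $y_j$ in context $s_j$, given $Y$. Fact (F3) gives three bounds.

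- If no other position has context $s_j$, then $\lambda_j=\kappa_1:=\Psi(1+d\alpha)-\Psi(1+\alpha)$.
- In a context used at most once, every cost is at most $\kappa_2:=\Psi(1+d\alpha)-\Psi(\alpha)$.
- In a context used at most $J+1$ times, every cost is $O(1)$.

Put $\gamma=\kappa_2/\kappa_1\ge1$ and $\kappa=\min(\kappa_1,\log2)$. Let $\lambda(e,x)$ be the total cost of the tail for edge $e$ in an uncut run $x$.

*Odd tails are expensive.* Fix an odd edge $e$ and $r\le K$. Pair two uncut runs whose words $x$ differ only in bit $r$. Consider the variable letter of that bit in the two tails. Apply (∗) to the word between this letter and its previous copy.

If the contexts coincide, the two costs sum to at least $2\log2$, because $\theta(0)\theta(1)\le1/4$. Otherwise each context contains $v\,t'$ and all $K$ bits of its $x$. It is then used only once, and its cost is $\kappa_1$. Summing over pairs and over $r$,

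$$
\sum_x\lambda(e,x)\ge\kappa K(2^K-2). \tag{B.1}
$$

*One flip replaces an odd tail by an even tail.* Let $e=(t,v,t')$ be odd and not last in the circuit, with successor $(t',v',t'')$. In an uncut run, flip the variable letter $y_i$ of one bit of $v$. This gives a string $Y'$ and an even edge $\tilde e=(t,\tilde v,t')$. We require $\tilde e$ to differ from the successor, which excludes at most one of the $M$ bits. We show that

$$
\log R_i(m_S)\ge\log\frac{m_S(Y')}{m_S(Y)}\ge\lambda(e,x)-\gamma\lambda(\tilde e,x)-O(1). \tag{B.2}
$$

The word $t'\,x\,v'\,t''$ occurs exactly once in each of $Y$ and $Y'$. If a position after this word has different contexts in the two strings, both contexts contain the word, by (∗). Each is then used only once in its string. So the position contributes exactly $1/d$ to both marginals, and we remove all such positions.

Apply Jensen's inequality under the posterior from the remaining positions of $Y$. The logarithmic ratio in (B.2) is at least $\sum_j(\lambda_j-\lambda_j')$, where $j$ ranges over $v\,t'\,x\,v'\,t''$ and $\lambda_j'$ is the cost of position $j$ of $Y'$ under this posterior. This posterior differs from the full one only at contexts used once in $Y$.

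For $j$ in $v'\,t''$, (∗) shows that either $\lambda_j'=\lambda_j$, or the context contains $x$ and $\lambda_j'=O(1)$.

For $j$ in the tail, let $\tilde\jmath$ be the corresponding position in the passage of $\tilde e$ in the same run of $Y$. Position $j$ of $Y'$ and position $\tilde\jmath$ of $Y$ carry the same letter, and follow the same initial part of a passage. By (∗), there are three cases.

1. The contexts coincide. Then either $\lambda_j'=\lambda_{\tilde\jmath}$, or the context is used once and $\lambda_j'\le\kappa_2=\gamma\lambda_{\tilde\jmath}$.
2. They differ and $j$ lies in the copy of $x$. Both contain $t\,x\,\tilde v\,t'$, which occurs once in $Y$. Again $\lambda_j'\le\kappa_2=\gamma\lambda_{\tilde\jmath}$.
3. They differ and $j$ lies in $v\,t'$. Both contain $x$, so $\lambda_j'=O(1)$.

At most $2p(M+1)$ terms were bounded by $O(1)$. This proves (B.2).

Sum (B.2) over the allowed flips, which occur at distinct sites, and use $\log R_i\ge0$ elsewhere. By (B.1) and the second property of the graph,

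$$
L_n(m_S)\ge(M-1)\Big(\frac J{T+1}-1\Big)\kappa K(2^K-2)-\frac{2\gamma M}T\sum_{j=1}^n\lambda_j-O(2^K).
$$

The KL divergence of a posterior from its prior is nonnegative. This gives both $\sum_j\lambda_j\le-\log m_S(Y)$ and $\sum_S\pi_S\log m_S(Y)\ge\log m(Y)$. Averaging over $S$ by (2.1), we obtain, for large $p$, $M$ and $K$,

$$
L_n(m)\ge\frac MT\left\{\frac{\kappa n}{2p}+2\gamma\log m(Y)\right\}. \tag{B.3}
$$

#### B.3 A lower bound for the marginal likelihood

Let $k\to\infty$ through the depths in (T), and take $K=\lfloor k/p\rfloor-M-2$. Let $D_\ell$ be the number of distinct $\ell$-blocks of $\Omega$, and let $\mathcal C$ be its set of $k$-blocks.

Call a position *regular* if it lies in the copy of $x$ in a tail, at least $3Mp$ letters from both ends of that copy. For large $K$, at most $2n/J$ positions are irregular.

Suppose $k-2Mp\le\ell\le k$. The $\ell$ letters before a regular position lie within $x\,v\,t'\,x$. They contain $v\,t'$ and at most $K+3-(k-\ell)/p$ variable letters of $x$. The block is determined by those letters, by $(v,t')$, and by one of at most $pK$ offsets. There are $2^MT\le2J/T$ pairs $(v,t')$, so

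$$
D_\ell\le\frac{16n}T2^{-(k-\ell)/p}+\frac{2n}J.
$$

Any block is determined by its offset in a run and the $x$-bits it contains. Thus, for all $\ell\le k$,

$$
D_\ell\le n2^{-K}2^{\ell/p+1}\le n2^{M+4-(k-\ell)/p}.
$$

For large $M$, these bounds give $D_k\le17n/T$ and

$$
|\operatorname{suf}(\mathcal C)|=\sum_{\ell\le k}D_\ell\le\frac{32pn}T+\frac{2(2Mp+1)n}J+32pn2^{-M}\le\frac{33pn}T.
$$

Take the tree $S\supseteq\mathcal C$ supplied by (T). The $k$-block before a regular position determines the next letter wherever it occurs, since that letter copies the one $p(K+M+1)$ places earlier. So the maximum likelihood under $S$ is at least $d^{-k-2n/J}$. By (F3), the logarithmic deficit of $m_S$ is at most a constant times $(n/T)\log(1+T)$. Also $k+b_k=o(n)$, because $n\ge2^K$. Therefore

$$
-\log m(Y)\le-\log w_S-\log m_S(Y)\le C'pn/T=C'n/p^2,
$$

where $C'$ depends only on $d$, $\alpha$ and the constant in (T).

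Choose $p\ge8\gamma C'/\kappa$, and large enough for the required closeness to $P^*$. Then (B.3) gives $L_n(m)\ge\kappa Mn/(4p^4)$ for every rotation $Y$. Taking $M$ and then $K$ large proves the claim. ∎
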